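# Exact Estimation Errors for Least Inferable Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that acts under observation may want its transition probabilities to be hard to estimate. For Markov decision processes, Karabag, Ornik, and Topcu proposed to minimize a convex proxy, the expected total information, which bounds the error of an unbiased observer from below. We ask how large the error of the best such observer really is, and we compute it exactly for every transient state and every number $n$ of observed paths. For one path and two successors, the answer is the Cramér–Rao bound with the arithmetic mean of the return probabilities replaced by their harmonic mean. At a state that is surely visited, with expected residence time $m$, the worst-case ratio between the error and the bound is $m$ for one path and asymptotically $2\ln m$ for two paths. For $n\ge3$ it is at most $n/(n-2)$, and this constant is sharp. The number of paths also changes the complexity of planning. When every observed state is visited with probability at least $0.99$, minimizing the proxy minimizes the true total precision of a three-path observer within a factor of $3.07$. Against a one-path observer, the same problem is NP-hard to approximate within $2^{\ell^{1-\varepsilon}}$, where $\ell$ is the input length.

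## I. Introduction

We consider an agent that must reach a target in a stochastic environment while an observer records its paths and estimates its transition probabilities. The agent wants these estimates to be poor. To compare two policies, it needs to know how well the best observer can do against each of them.

Karabag, Ornik, and Topcu [1] model the agent by a Markov decision process (MDP). They charge each observed transition a cost derived from the Fisher information and minimize the expected sum of these costs, the *expected total information*, by convex optimization. A Cramér–Rao bound shows that little information forces a large error. This guarantee is one-sided. It leaves open whether a policy that the proxy rejects could be far harder to infer than the one it selects.

We replace the bound by an identity. The difficulty is that the observed transitions themselves determine how many transitions are observed. The transition counts are in general not a complete statistic, so conditioning on them does not identify a best estimator. We find a projective change of parameters in which all Taylor coefficients of the likelihood ratio are orthogonal. The least error is then an explicit series whose first-order part is the Cramér–Rao bound.

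The series shows when the proxy can be trusted. If the observed states are surely visited, the total precision that the observer obtains from $n$ paths lies between $n-2$ and $n$ times the expected total information. With one or two paths, the minimum-information policy can be worse than another policy by an unbounded factor. With one path, even a very coarse approximation of the best policy is NP-hard to find.

We are not aware of an earlier determination of this error for general return probabilities. The case of a self-loop with a permanent exit is Haldane's inverse binomial sampling [2]. For that case, Best [3] computed the variance, Mikulski and Smith [4] proved the bound with $n-2$, and Sathe [5] sharpened it. Sequential multinomial estimation with a deterministic stopping boundary is studied in [6], [7], and incompleteness under randomized stopping in [8]. Grünewälder and Obermayer [9] derive the best unbiased value estimator of a Markov reward process in which all transition probabilities are unknown. The description of locally best unbiased estimators by projection is due to Barankin [10] and Stein [11]. Expansions in derivatives of the likelihood go back to Bhattacharyya [12], and Blight and Rao [13] used them to obtain exact variances in classical one-parameter exponential families. Our polynomials are relatives of those of Griffiths [14] for the negative multinomial distribution. Our contributions are the orthogonalization for an arbitrary transient state, the resulting formula and extremal bound, and the consequences for policy synthesis.

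Section II fixes notation and Section III states the problems. Section IV gives the exact error, and Section V compares it with the Cramér–Rao bound. Section VI treats synthesis, Section VII evaluates an example, and Section VIII concludes. Appendix A considers an observer without side information, and Appendix B contains the proofs.

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $e_q$ for a standard basis vector. For $\alpha\in\mathbb Z_{\ge0}^d$, let $|\alpha|=\sum_j\alpha_j$ and $z^\alpha=\prod_jz_j^{\alpha_j}$.

### A. Markov Decision Processes

Let $\mathcal M=(S,\mathcal A,\mathcal P,s_0)$ be a finite MDP with a nonempty set $W$ of observed states. All policies are stationary and may be randomized. A policy $\pi$ induces a Markov chain $\mathcal P^\pi$. It is *admissible* if it reaches a given set of absorbing, unobserved target states with at least a given probability.

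Call $w$ *regular* under $\pi$ if it is reachable, is transient, and has at least two successors of positive probability. For such a state, we use the following notation and drop the index $w$ when it is clear.

- $p=\mathcal P^\pi_{w,\cdot}$ is the row of $w$, $D$ is its support, and $d=|D|-1$.
- $h_w$ is the probability that a path visits $w$.
- $r_q$, for $q\in D$, is the *return probability* of hitting $w$ from $q$. For a self-loop, $r_w=1$.

Neither $h$ nor $r$ changes when only the row $p$ is changed. For $f\in\mathbb R^D$, put $\langle f\rangle=\sum_qp_qf_q$. The arithmetic and harmonic means of the return probabilities, and their normalized difference, are

$$A=\langle r\rangle,\qquad H=\langle 1/r\rangle^{-1},\qquad \kappa=\frac{A-H}{1-H},$$

where $H=0$ if some $r_q=0$. Thus $0\le\kappa\le A<1$. A path that visits $w$ does so $m_w=1/(1-A)$ times on average. The expected residence time is $x_w=h_wm_w$.

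### B. The Expected Total Information

The *transition information* and the *expected total information* of [1] are

$$\iota_w=\Big(\sum_{q\in D}p_q(1-p_q)\Big)^{-1},\qquad \mathcal I(\pi)=\sum_{w\in W}x_w\iota_w .$$

An unreachable state contributes $0$, and a reachable state that is not regular contributes $\infty$. An admissible minimizer of $\mathcal I$ is a *minimum-information admissible policy*. It is computed in [1] by a convex program when all unobserved maximal end components are closed.

## III. Problem Statement

We use the observer of [1, Section V], who estimates the row of a regular state $w$ from whole paths and knows all other rows. We allow $n$ independent paths and take the support $D$ as known. Let $\Delta$ be the set of positive probability vectors on $D$, and let $\mathbb E_{p'}$ denote expectation when the row of $w$ is $p'$. An estimator $\hat p$ with values in $\mathbb R^D$ is *unbiased* if $\mathbb E_{p'}[\hat p]=p'$ for every $p'\in\Delta$.

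**Definition 1.** The *least error* at $w$ and the *total precision* of the observer are

$$\sigma_{w,n}=\inf_{\hat p\text{ unbiased}}\mathbb E_p\|\hat p-p\|^2,\qquad J_n(\pi)=\sum_{w\in W}\frac1{\sigma_{w,n}}.$$

States that are not regular contribute to $J_n$ as they do to $\mathcal I$.

The Cramér–Rao bound reads $\sigma_{w,n}\ge1/(nx_w\iota_w)$, so $J_n\le n\mathcal I$. If the bound were attained, $\mathcal I$ would be exactly the total precision per path.

**Problem 1.** Determine $\sigma_{w,n}$ and the possible size of the ratio $\Gamma_{w,n}=nx_w\iota_w\,\sigma_{w,n}$.

**Problem 2.** Minimize $J_n(\pi)$ over the admissible policies.

**Example 1.** Let $0<\epsilon<1/6$. The initial state $w$ is the only observed state, and it has two actions.

- The action *exit* moves to the target with probability $\epsilon$ and otherwise stays at $w$.
- The action *detour* moves to a state $u$ with probability $2\epsilon$ and otherwise stays at $w$. From $u$, the agent moves to $w$ or to the target with equal probability.

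Every policy reaches the target and has $x_w=1/\epsilon$. If *detour* has probability $t$, then $1/\iota_w=2s(1-s)+4t(1-t)\epsilon^2$ with $s=(1+t)\epsilon$. This expression increases in $t$, so the minimum-information policy always takes *detour*. We will see that its one-path least error is below $8\epsilon^2$, whereas *exit* forces the much larger error $2\epsilon(1-\epsilon)$.

**Remark 1.** The bound in [1, Proposition 4] has an extra factor $h^2$ because it is derived conditionally on a visit to $w$. For one path, requiring unbiasedness conditionally on a visit multiplies the least error by the same factor. The ratio $\Gamma_{w,1}$ is therefore the same under both conventions.

## IV. The Least Error of the Observer

In this section, we choose coordinates on $\Delta$, show that they orthogonalize the likelihood ratio, and obtain the least error. Fix a regular state $w$ and let

$$V=\{\xi\in\mathbb R^D:\langle(1-r)\xi\rangle=0\}.$$

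This space has dimension $d$ and contains no nonzero constant, so covariance under $p$ is an inner product on it. By simultaneous diagonalization, there are a basis $\phi_1,\dots,\phi_d$ of $V$ and numbers $\lambda_j$ such that

$$\begin{aligned}\langle\phi_i\phi_j\rangle-\langle\phi_i\rangle\langle\phi_j\rangle&=(1-A)\,\mathbb 1_{i=j},\\ \langle(1-r)\phi_i\phi_j\rangle&=(1-A)(1-\lambda_j)\,\mathbb 1_{i=j}.\end{aligned}\tag{1}$$

Put $\gamma_j=\langle\phi_j\rangle$, and define $b_j\in\mathbb R^D$ by $b_j(q)=p_q(\phi_j(q)-\gamma_j)$.

**Lemma 1.** *We have $0\le\lambda_j\le1$, and $\lambda_j=0$ implies $\gamma_j=0$. Moreover,*

$$\sum_j\|b_j\|^2=\frac{1-A}{\iota_w},\qquad \sum_{j:\lambda_j>0}\frac{\gamma_j^2}{\lambda_j}=\kappa .$$

With $\xi_z=\sum_jz_j\phi_j$, the new coordinates are

$$p^z=\frac{p\,(1+\xi_z)}{1+\gamma\cdot z}=p+\frac{\sum_jz_jb_j}{1+\gamma\cdot z}.\tag{2}$$

They cover all of $\Delta$. Indeed, given $p'\in\Delta$, let $A'=\sum_qp'_qr_q<1$. The function $\frac{1-A}{1-A'}\frac{p'}p-1$ lies in $V$, so it equals some $\xi_y$. Then $p'=p^y$ and

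$$-\gamma\cdot y=\frac{A-A'}{1-A'}.\tag{3}$$

Define vectors $a_\alpha$ and nonnegative numbers $c_\alpha$ by

$$\frac{\sum_jz_jb_j}{1+\gamma\cdot z}=\sum_{\alpha\ne0}a_\alpha z^\alpha,\qquad \Big(1+h\,\frac{\sum_jt_j}{1-\sum_j\lambda_jt_j}\Big)^n=\sum_\alpha c_\alpha t^\alpha.\tag{4}$$

Let $N_q$ count the transitions from $w$ to $q$ in the $n$ paths. The likelihood ratio of $p^z$ to $p$ is

$$L_z=\prod_{q\in D}(p^z_q/p_q)^{N_q}=\sum_\alpha\Psi_\alpha z^\alpha,$$

where each Taylor coefficient $\Psi_\alpha$ is a polynomial in the counts.

**Proposition 2.** *For every $p^y\in\Delta$ and all $\alpha,\alpha'$,*

$$\mathbb E_{p^y}[\Psi_\alpha]=c_\alpha y^\alpha,\qquad \mathbb E_p[\Psi_\alpha\Psi_{\alpha'}]=c_\alpha\mathbb 1_{\alpha=\alpha'}.$$

**Theorem 3.** *For every regular state $w$ and every $n\ge1$,*

$$\sigma_{w,n}=\sum_{\alpha\ne0}\frac{\|a_\alpha\|^2}{c_\alpha}.\tag{5}$$

*If $c_\alpha=0$, then $a_\alpha=0$ and the term is omitted. The terms with $|\alpha|=1$ sum to $1/(nx_w\iota_w)$.*

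**Remark 2.** The lower bound in (5) uses unbiasedness only near $p$, while the estimators that approach it are unbiased on all of $\Delta$. Knowing in advance that the row lies in a small neighborhood of $p$ therefore does not help an unbiased observer.

## V. Bounds on the Least Error

We now bound (5) in terms of $n$, $h$, and $\kappa$ alone. For $k\ge1$, let

$$C_k=\sum_{i=1}^{\min(n,k)}\binom ni\binom{k-1}{i-1}h^i,$$

which is the coefficient of $t^k$ in $(1+ht/(1-t))^n$.

**Theorem 4.** *For every regular state $w$ and every $n\ge1$,*

$$1\le\Gamma_{w,n}\le\sum_{k\ge1}\frac{nh}{C_k}\,\kappa^{k-1}.\tag{6}$$

*Equality holds on the left if and only if all successors of $w$ have the same return probability. Equality holds on the right if $w$ has two successors and either $n=1$ or one successor has return probability $1$.*

**Corollary 5.** *Let $w$ be regular.*

*(a) For every $n$, $\Gamma_{w,n}\le1/(1-\kappa)\le m_w$. The first inequality is equivalent to*

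$$\sigma_{w,n}\le\frac{1-H}{nh\,\iota_w},\tag{7}$$

*and it is an equality for one path and two successors.*

*(b) For two paths, $\Gamma_{w,2}\le1+(2/h)\ln m_w$.*

*(c) For every $n$,*

$$\Big(n-\frac{2\kappa}h\Big)x_w\iota_w\le\frac1{\sigma_{w,n}}\le n\,x_w\iota_w .$$

*(d) If $h=1$ and $r=(1,0)$, then $\Gamma_{w,1}=m_w$. In this case, as $m_w\to\infty$, we have $\Gamma_{w,2}\sim2\ln m_w$ and $\Gamma_{w,n}\to n/(n-2)$ for $n\ge3$.*

The Cramér–Rao bound is the right side of (7) with $A$ in place of $H$. Part (d) is the classical inverse sampling case [3]–[5]. Parts (a)–(c) show that no surely visited state of any MDP does worse, whatever its number of successors. In particular, if all observed states are regular and surely visited, then

$$(n-2)\,\mathcal I(\pi)\le J_n(\pi)\le n\,\mathcal I(\pi).\tag{8}$$

We can also say when the proxy is exact.

**Corollary 6.** *Suppose that $\mathcal I(\pi)<\infty$ and that every reachable transient state is observed. Then $J_n(\pi)=n\mathcal I(\pi)$ if and only if no reachable transient state lies on a cycle of the induced chain.*

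## VI. Synthesis of Minimum-Precision Admissible Policies

By Corollary 5(c), the proxy is accurate at a state when the expected number $nh$ of paths that visit it is well above two. We therefore consider MDPs in which the observed states cannot be avoided.

**Assumption 1.** There is $h_0>0$ such that $h_w\ge h_0$ for every $w\in W$ under every admissible policy.

**Proposition 7.** *Under Assumption 1, let $\pi^*$ be a minimum-information admissible policy with $\mathcal I^*=\mathcal I(\pi^*)<\infty$. Every admissible $\pi$ satisfies $J_n(\pi^*)\le\rho_nJ_n(\pi)$, where*

$$\rho_1=\frac{\mathcal I^*}{h_0},\qquad \rho_2=\frac2{h_0}\Big(1+\ln\frac{\mathcal I^*}{h_0}\Big),\qquad \rho_n=\frac{nh_0}{nh_0-2}\quad\text{if }nh_0>2 .$$

For $h_0=0.99$, we get $\rho_3<3.07$. The factor $\rho_1$, however, can be exponential in the input length. The next theorem shows that no efficiently optimizable proxy can do much better unless P = NP.

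**Theorem 8.** *Fix $n\ge1$ and $0<\varepsilon<1$. It is NP-hard to approximate the optimal value of Problem 2 within a factor of $2^{\ell^{1-\varepsilon}}$, where $\ell$ is the bit length of the instance. This holds even if the target is the only end component, so that every policy is admissible. For $n=1$, it holds even under Assumption 1 with $h_0=0.99$.*

The reduction uses the fact that one very small return probability makes the harmonic mean small. A state is well protected if at least one of its exits almost never leads back, and this condition can encode a clause. The theorem also shows that Assumption 1 cannot simply be dropped for any fixed $n$.

## VII. Numerical Example

We return to Example 1. Both deterministic policies have two successors, one of them a self-loop, so the upper bound in (6) is exact.

- Under *exit*, $1/(x_w\iota_w)=2\epsilon^2(1-\epsilon)$ and $\kappa=1-\epsilon$.
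- Under *detour*, $1/(x_w\iota_w)=4\epsilon^2(1-2\epsilon)$ and $\kappa=\frac12-\epsilon$.

With $l=-\ln(1-\kappa)$, the values of $x_w\iota_w\sigma_{w,n}$ for $n=1,2,3$ are

$$\frac1{1-\kappa},\qquad\frac{l-\kappa}{\kappa^2},\qquad\frac{2\kappa-\kappa^2-2(1-\kappa)l}{\kappa^3}.$$

**Table I.** Errors in units of $\epsilon^2$ for $\epsilon=10^{-3}$. Larger values favor the agent.

| Paths | Cramér–Rao bound, *exit* | Least error, *exit* | Cramér–Rao bound, *detour* | Least error, *detour* |
|---|---|---|---|---|
| 1 | 2.00 | 1998 | 3.99 | 7.97 |
| 2 | 1.00 | 11.83 | 2.00 | 3.08 |
| 3 | 0.67 | 1.98 | 1.33 | 1.81 |

The proxy prefers *detour* by a factor of about two. As $\epsilon\to0$, this choice loses a factor of order $1/\epsilon$ against one path and of order $\ln(1/\epsilon)$ against two paths. Against three paths, it loses about ten percent.

## VIII. Conclusion

We determined the least error of an unbiased observer at any regular state of an MDP. For surely visited states, the expected total information describes the observer's precision up to the loss of two paths. It is thus a sound objective against three or more paths, whereas the one-path problem is NP-hard even to approximate.

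Our results concern unbiased estimators, as does the bound in [1], and a biased observer may have smaller error. We have not determined whether a constant-factor approximation is possible for two paths under Assumption 1.

## Appendix A: Observers without Side Information

The estimators behind Theorem 3 use the return probabilities and are tuned to $p$. Neither advantage is needed for the left inequality in (8). List the successors of all visits to $w$, path after path, as $Q_1,\dots,Q_N$. Following Haldane [2] and Pathak [15], discard the last one.

**Proposition 9.** *Let $w$ be regular with $h=1$, and let $n\ge3$. The estimator $\hat p=\frac1{N-1}\sum_{i<N}e_{Q_i}$ is unbiased, and*

$$\mathbb E_p\|\hat p-p\|^2\le\frac1{(n-2)\,x_w\iota_w}.$$

At a surely visited state, knowledge of the rest of the chain is therefore worth at most two paths.

## Appendix B: Proofs

**Proof of Lemma 1.** The definition of $V$ and the difference of the two identities in (1) give

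$$\langle r\xi_z\rangle=\langle\xi_z\rangle=\gamma\cdot z,\qquad \langle r\xi_y\xi_z\rangle-(\gamma\cdot y)(\gamma\cdot z)=(1-A)\sum_j\lambda_jy_jz_j.\tag{9}$$

By Cauchy–Schwarz, $\gamma_j^2=\langle r\phi_j\rangle^2\le A\langle r\phi_j^2\rangle$. Hence (9) gives $\lambda_j\ge\langle r\phi_j^2\rangle\ge0$, and $\lambda_j=0$ forces $\gamma_j=0$. The second identity in (1) gives $\lambda_j\le1$.

The functions $\phi_j/\sqrt{1-A}$ form an orthonormal basis of $\mathbb R^D$ modulo constants, with covariance as the inner product. Since $b_j(q)$ is the covariance of $e_q$ and $\phi_j$, Parseval's identity gives $\sum_jb_j(q)^2=(1-A)p_q(1-p_q)$. Summing over $q$ proves the first formula.

Let $\kappa'=\sum_{\lambda_j>0}\gamma_j^2/\lambda_j$. If $r$ is constant, then $\gamma=0$ and $\kappa'=\kappa=0$. Otherwise, the problem

$$\mu=\min\{\langle r\xi^2\rangle:\langle\xi\rangle=\langle r\xi\rangle=1\}$$

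is feasible, and its feasible points lie in $V$. By (9),

$$\mu-1=(1-A)\min_{\gamma\cdot z=1}\sum_j\lambda_jz_j^2=\frac{1-A}{\kappa'}.$$

If some $r_q=0$, the constraint $\langle\xi\rangle=1$ can be met at no cost by changing $\xi_q$. Then $\mu=1/A$, and $\kappa'=A=\kappa$.

If all $r_q>0$, use the inner product $(f,f')\mapsto\langle rff'\rangle$. The constraints prescribe the inner products of $\xi$ with $1/r$ and with $1$. Therefore

$$\mu=\begin{pmatrix}1&1\end{pmatrix}\begin{pmatrix}1/H&1\\1&A\end{pmatrix}^{-1}\begin{pmatrix}1\\1\end{pmatrix}=1+\frac{(1-A)(1-H)}{A-H},$$

and again $\kappa'=\kappa$. ∎

**Proof of Proposition 2.** The *word* of a path that visits $w$ is the sequence of successors of its visits to $w$. Conditionally on a visit, the strong Markov property gives the word $q_1\cdots q_k$ the probability

$$\Big(\prod_{i<k}p'_{q_i}r_{q_i}\Big)\,p'_{q_k}(1-r_{q_k})\tag{10}$$

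under the row $p'$. Given the word, or given that there is no visit, the law of the path does not depend on $p'$. This confirms that $L_z$ is the likelihood ratio whenever $p^z\in\Delta$.

Sum (10) over words and use the independence of the paths. For $u\in\mathbb C^D$ with $\sum_qp'_qr_q|u_q|<1$, we obtain

$$\mathbb E_{p'}\prod_qu_q^{N_q}=\Big(1+h\,\frac{\sum_qp'_qu_q-1}{1-\sum_qp'_qr_qu_q}\Big)^n.\tag{11}$$

Take $p'=p^y$ and $u=p^z/p$ with $z$ small. Multiply the numerator and denominator of the fraction by $(1+\gamma\cdot y)(1+\gamma\cdot z)$. By (1), the numerator becomes $(1-A)\sum_jy_jz_j$. By (9), the denominator becomes

$$(1+\gamma\cdot y)(1+\gamma\cdot z)-\langle r(1+\xi_y)(1+\xi_z)\rangle=(1-A)\Big(1-\sum_j\lambda_jy_jz_j\Big).$$

Consequently,

$$\mathbb E_{p^y}[L_z]=\sum_\alpha c_\alpha y^\alpha z^\alpha.\tag{12}$$

To justify comparing coefficients, let $N=\sum_qN_q$ and choose $c>1$ with $c^2A'<1$. Then $\mathbb E_{p'}[c^{2N}]<\infty$ by (11). On a complex polydisc of small radius $\rho$, we have $|L_z|\le c^N$, so Cauchy's estimate gives $|\Psi_\alpha|\le\rho^{-|\alpha|}c^N$. The Taylor series of $L_z$ thus converges in $L^2$ under $p'$ near $z=0$, and (12) gives the first identity.

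For small real $y$, it follows that

$$c_\alpha y^\alpha=\mathbb E_p[L_y\Psi_\alpha]=\sum_{\alpha'}y^{\alpha'}\,\mathbb E_p[\Psi_{\alpha'}\Psi_\alpha].$$

Comparing coefficients gives the second identity. ∎

**Proof of Theorem 3.** We first construct estimators of the Taylor remainders of (2). We then prove the two inequalities.

*Remainders.* Consider functions $f$ from nonempty words to $\mathbb R^D$ that grow at most polynomially in the length of the word. They have all moments under each law (10). Write $\mathrm E'$ for expectation under (10), and $|\cdot|$ and $(\cdot,\cdot)$ for the $L^2$ norm and inner product when $p'=p$.

Define $(Uf)(q_1\cdots q_k)=f(q_2\cdots q_k)$ for $k\ge2$, and let $Uf=0$ on words of length one. By (10),

$$\mathrm E'[Uf]=A'\,\mathrm E'[f],\qquad |Uf|^2=A|f|^2 .$$

Let $\tilde f=\sum_{i\ge0}U^if$, which is a finite sum on each word and has polynomial growth. Put $Bf=A\tilde f-U\tilde f$. Up to scaling, this is the standard Blaschke transform of an isometry. Since $f=\tilde f-U\tilde f$,

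$$|Bf|^2=A\big((1+A)|\tilde f|^2-2(\tilde f,U\tilde f)\big)=A|f|^2 .$$

For $p'=p^y$, equation (3) gives

$$\mathrm E'[Bf]=\frac{A-A'}{1-A'}\,\mathrm E'[f]=(-\gamma\cdot y)\,\mathrm E'[f].$$

The function $f_0=e_{q_1}-p$ satisfies $\mathrm E'[f_0]=p'-p$ and $|f_0|^2=1/\iota_w$. Let $R_k$ be $h^{-1}B^kf_0$ evaluated at the word of the first path, or $0$ if that path misses $w$. For every $p^y\in\Delta$,

$$\mathbb E_{p^y}[R_k]=(-\gamma\cdot y)^k(p^y-p),\qquad \mathbb E_p\|R_k\|^2=\frac{A^k}{h\iota_w}.\tag{13}$$

In particular, $p+R_0$ is unbiased and has finite error.

*Lower bound.* Let $\hat p$ be unbiased with finite error at $p$. For small real $z$, we have $\mathbb E_p[(\hat p-p)L_z]=p^z-p$. The $L^2$ expansion of $L_z$ then gives

$$\mathbb E_p[(\hat p-p)\Psi_\alpha]=a_\alpha\qquad(\alpha\ne0).$$

If $c_\alpha=0$, then $\Psi_\alpha=0$ almost surely, so $a_\alpha=0$. By Proposition 2 and Bessel's inequality in each coordinate, the error of $\hat p$ is at least the series in (5).

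*Upper bound.* Let

$$\hat p_k=p+\sum_{1\le|\alpha|\le k}\frac{a_\alpha}{c_\alpha}\Psi_\alpha+R_k .$$

By Proposition 2 and (13), for every $p^y\in\Delta$,

$$\mathbb E_{p^y}[\hat p_k]=p+\Big(\sum_jy_jb_j\Big)\Big(\sum_{i=0}^{k-1}(-\gamma\cdot y)^i+\frac{(-\gamma\cdot y)^k}{1+\gamma\cdot y}\Big)=p^y .$$

Thus $\hat p_k$ is unbiased. Orthogonality and the triangle inequality give

$$\big(\mathbb E_p\|\hat p_k-p\|^2\big)^{1/2}\le\Big(\sum_{1\le|\alpha|\le k}\frac{\|a_\alpha\|^2}{c_\alpha}\Big)^{1/2}+\Big(\frac{A^k}{h\iota_w}\Big)^{1/2}.$$

Letting $k\to\infty$ proves (5).

Finally, $a_{e_j}=b_j$ and $c_{e_j}=nh$. By Lemma 1, the first-order terms sum to $(1-A)/(nh\iota_w)=1/(nx_w\iota_w)$. ∎

**Proof of Theorem 4.** The left inequality follows from Theorem 3. For the right one, put $T=\sum_jt_j$ and $\Lambda=\sum_j\lambda_jt_j$. The part of degree $k\ge1$ of the second series in (4) is

$$\sum_{i=1}^{\min(n,k)}\binom ni\binom{k-1}{i-1}h^i\,T^i\Lambda^{k-i}.$$

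Since $0\le\lambda_j\le1$, this polynomial dominates $C_kT\Lambda^{k-1}$ coefficient by coefficient.

For $|\alpha|=k$, let $I_\alpha$ be the set of sequences $(j_1,\dots,j_k)$ in which each $j$ occurs $\alpha_j$ times. Then

$$c_\alpha\ge C_k\sum_{I_\alpha}\lambda_{j_2}\cdots\lambda_{j_k},\qquad a_\alpha=(-1)^{k-1}\sum_{I_\alpha}b_{j_1}\gamma_{j_2}\cdots\gamma_{j_k}.$$

By Lemma 1, we can write $\gamma_j=\sqrt{\lambda_j}\,\zeta_j$ with $\sum_j\zeta_j^2=\kappa$. Cauchy–Schwarz gives

$$\|a_\alpha\|^2\le\frac{c_\alpha}{C_k}\sum_{I_\alpha}\|b_{j_1}\|^2\zeta_{j_2}^2\cdots\zeta_{j_k}^2 .$$

Hence the terms of degree $k$ in (5) sum to at most $(1-A)\kappa^{k-1}/(\iota_wC_k)$. Summing over $k$ and multiplying by $nx_w\iota_w$ proves (6).

If $r$ is constant, then $\kappa=0$ and (6) gives $\Gamma_{w,n}=1$. Otherwise $\kappa>0$, so some $\gamma_j\ne0$. Then $a_{2e_j}=-\gamma_jb_j\ne0$, and $\Gamma_{w,n}>1$.

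Now let $d=1$. Each $I_\alpha$ has one element, so Cauchy–Schwarz loses nothing. The coefficient comparison also loses nothing if $n=1$ or $\lambda_1=1$. If one successor has return probability $1$, then $\phi_1\in V$ vanishes at the other successor, and (1) gives $\lambda_1=1$. ∎

**Proof of Corollary 5.** Part (a) follows from $C_k\ge nh$, which is an equality for $n=1$, and from $1-\kappa=(1-A)/(1-H)$.

For (b), we have $C_k=2h+(k-1)h^2$. Hence

$$\Gamma_{w,2}\le1+\frac2h\sum_{k\ge2}\frac{\kappa^{k-1}}{k-1}=1+\frac2h\ln\frac1{1-\kappa}\le1+\frac2h\ln m_w .$$

For (c), let $\nu=nh$ and $(s)_k=s(s+1)\cdots(s+k-1)$. If $X$ is binomial with parameters $n$ and $h$, then $(1+ht/(1-t))^n=\mathbb E[(1-t)^{-X}]$. The function $(s)_k$ is convex for $s\ge0$, so

$$C_k=\frac{\mathbb E[(X)_k]}{k!}\ge\frac{(\nu)_k}{k!}.$$

Put $f_k=k!/(\nu)_k$ and $F=\sum_{k\ge1}f_k\kappa^{k-1}$. Then $\Gamma_{w,n}\le\nu F$. The recurrence $(\nu+k)f_{k+1}=(k+1)f_k$ can be written as $\nu f_{k+1}-2f_k=(k-1)f_k-kf_{k+1}$. Together with $\nu f_1=1$, it yields

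$$(\nu-2\kappa)F=1-(1-\kappa)\sum_{k\ge1}kf_{k+1}\kappa^k\le1 .$$

Therefore $1/\Gamma_{w,n}\ge1-2\kappa/\nu$, which proves (c).

In (d), we have $\kappa=A$, and Theorem 4 gives $\Gamma_{w,n}=nF$ with $\nu=n$. This equals $m_w$ for $n=1$ and $2(\ln m_w-A)/A^2$ for $n=2$. For $n\ge3$, the identity

$$(n-2)f_k=(n+k-1)f_k-(n+k)f_{k+1}$$

telescopes to $\sum_kf_k=1/(n-2)$. Monotone convergence as $A\to1$ gives the limit. ∎

**Proof of Corollary 6.** Every reachable observed state is regular because $\mathcal I(\pi)<\infty$. If none lies on a cycle, all return probabilities are zero, and Theorem 4 gives equality.

Otherwise, take a reachable transient communicating class that contains a cycle. The class is not closed, so some state in it has a successor outside it. That successor has return probability zero. The same state has a successor inside the class, with positive return probability. By Theorem 4, the Cramér–Rao inequality is strict at this state, so $J_n(\pi)<n\mathcal I(\pi)$. ∎

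**Proof of Proposition 7.** We have $J_n(\pi^*)\le n\mathcal I^*$. If $\mathcal I(\pi)=\infty$, then $J_n(\pi)=\infty$. Otherwise, write $\mathcal I=\mathcal I(\pi)$. Since $\iota_w\ge1$, we have $\mathcal I\ge\mathcal I^*\ge h_0$, and $m_w\le\mathcal I/h_0$ under $\pi$.

For $n=1$, inequality (7) gives $J_1(\pi)\ge h_0$.

For $n=2$, Corollary 5(b) gives

$$J_2(\pi)\ge\frac{h_0\mathcal I}{1+\ln(\mathcal I/h_0)}\ge\frac{h_0\mathcal I^*}{1+\ln(\mathcal I^*/h_0)},$$

because $t/(1+\ln t)$ is nondecreasing for $t\ge1$.

For $nh_0>2$, Corollary 5(c) gives $J_n(\pi)\ge(n-2/h_0)\mathcal I^*$. In each case, division gives the stated factor. ∎

The proof of Theorem 8 needs a lower bound that depends on one successor only. We obtain it by the two-point method of Hammersley, Chapman, and Robbins [16].

**Lemma 10.** *Let $w$ be regular, let $q\in D$, and put $\beta=p_q$. Suppose that $r_q\le\bar r$ with $0<\bar r<1$. If $n=1$ or $nh\le\bar r$, then*

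$$\sigma_{w,n}\ge\frac{\beta^2(1-\beta)(1-\bar r)}{2nh(\beta+\bar r)}.$$

**Proof of Lemma 10.** Let $G=(1-\beta+\beta/\bar r)^{-1}<1$. Put $u_q=G/\bar r$, and let $u=G$ at the other successors. Then $p'=pu\in\Delta$, and direct calculation gives

$$\langle ru^2\rangle\le G,\qquad\langle u^2\rangle-1=\frac{(1-\beta)(1-G)^2}\beta,\qquad p'_q-p_q=(1-\beta)(1-G).$$

Let $L$ be the likelihood ratio of $p'$ to $p$. Applying (11) under $p$ to the vector $u^2$ gives

$$\mathbb E_p[L^2]\le(1+h\chi)^n,\qquad \chi=\frac{(1-\beta)(1-G)}\beta\le\frac1{\bar r}.$$

Hence $\operatorname{Var}_p(L)\le2nh\chi$. This is immediate for $n=1$, and otherwise follows from $nh\chi\le1$ and $e^s-1\le2s$ on $[0,1]$.

An unbiased estimator with finite error satisfies $\operatorname{Cov}_p(\hat p_q,L)=p'_q-p_q$. By Cauchy–Schwarz, its error is at least $\beta(1-\beta)(1-G)/(2nh)$. Finally, $1-G\ge\beta(1-\bar r)/(\beta+\bar r)$. ∎

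**Proof of Theorem 8.** We reduce from 3-SAT with three distinct variables in each clause. Suppose that there are $K$ clauses. Let $\eta=4^{-M}\le1/(300K)$, with the integer $M$ chosen below, and define

$$\theta=\eta^{K+1},\qquad\delta_j=\eta^{K+1-j},\qquad\beta_j=\theta\sqrt{\delta_j}\qquad(1\le j\le K).$$

These numbers are rational, and

$$\beta_j\le\theta\le\eta\delta_j,\qquad\delta_j\le\eta,\qquad\sum_{i<j}\delta_i\le2\eta\delta_j,\qquad\sum_i\delta_i\le2\eta .$$

Put $\omega=1$ if $n=1$, and $\omega=\theta/n$ otherwise.

*Construction.* The states are $s_0$, an absorbing target $g$, two states $w_j,u_j$ for each clause, and one state for each variable. Only $w_1,\dots,w_K$ are observed. With $w_{K+1}=g$, the transitions are as follows.

- From $s_0$, move to $w_1$ with probability $\omega$, and otherwise to $g$.
- From $w_j$, move to each of the three variables of clause $j$ with probability $\beta_j$, and otherwise to $u_j$.
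- From $u_j$, move to $w_{j+1}$ with probability $\beta_j/\eta$, and otherwise to $w_j$.
- A variable has the actions *true* and *false*. For each clause $j$ that contains a literal of this variable falsified by the action, move to $w_j$ with probability $\delta_j$. The remaining probability goes to $g$.

The target is the only end component, and every $w_j$ is regular under every policy. From $w_j$, the probability of entering a variable state before $w_{j+1}$ is

$$\frac{3\beta_j}{3\beta_j+(1-3\beta_j)\beta_j/\eta}\le3\eta .$$

Thus $0.99\,\omega\le h_{w_j}\le\omega$ under every policy. For $n=1$, Assumption 1 holds with $h_0=0.99$.

*Satisfiable formulas.* Let the policy follow a satisfying assignment, and fix $j$. Let $R$ be the largest probability of hitting $\{w_1,\dots,w_j\}$ from a variable state. A path from $w_i$ with $i>j$ must pass through a variable state before it hits this set. Hence $R\le2\delta_j+2\eta R$, so $R\le4\delta_j$.

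A variable that satisfies clause $j$ has no direct transition to $w_j$. Its probability of hitting $w_j$ is therefore at most

$$\sum_{i<j}\delta_i+2\eta R\le10\eta\delta_j=:\bar r .$$

Lemma 10 applies, because $n=1$ or $nh_{w_j}\le\theta\le\bar r$. Since $\beta_j+\bar r\le11\eta\delta_j\le1/12$, it gives $\sigma_{w_j,n}\ge\theta^2/(24n\omega\eta)$. Thus

$$J_n\le24K\eta\cdot\frac{n\omega}{\theta^2}.\tag{14}$$

*Unsatisfiable formulas.* Take any policy, and choose at each variable an action of probability at least $1/2$. The resulting assignment falsifies some clause $j$. Each of its three variables then returns to $w_j$ with probability at least $\delta_j/2$. The state $u_j$ returns with probability at least $1-\beta_j/\eta\ge1/2$. At $w_j$, therefore,

$$1-H\le\frac1H-1=\Big\langle\frac{1-r}r\Big\rangle\le\frac{6\beta_j}{\delta_j}+\frac{2\beta_j}\eta\le\frac{8\beta_j}{\delta_j}.$$

Also $1/\iota_{w_j}\le1-(1-3\beta_j)^2\le6\beta_j$. By (7), $\sigma_{w_j,n}\le48\theta^2/(0.99\,n\omega)$. Hence every policy satisfies

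$$J_n\ge\frac1{49}\cdot\frac{n\omega}{\theta^2}.\tag{15}$$

*The gap.* The ratio of the bounds in (15) and (14) is $4^M/(1176K)$. The instance has $O(K)$ states, and each probability has $O(KM)$ bits, so $\ell=O(K^3M)$. Choose $M=(K+2)^a$, where the constant integer $a$ is sufficiently large in terms of $n$ and $\varepsilon$. The reduction then runs in polynomial time, $\ell^{1-\varepsilon}\le M$, and the ratio exceeds $2^M$. An approximation within $2^{\ell^{1-\varepsilon}}$ would therefore decide satisfiability. ∎
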